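# Provably Efficient Reinforcement Learning via a Single-Policy Surprise Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based algorithms for reinforcement learning (RL) with general value function approximation need the function class to be simple wherever the agent can go. They assume, for instance, a bounded eluder dimension, or a surprise bound that holds for every policy. We show that it is enough for the class to be simple along *one* policy. For classes closed under Bellman backups, our algorithm makes polynomially many calls to the standard regression and width oracles. It has regret $\widetilde O(\theta^2H^3\iota\sqrt{AT})$ against any fixed policy whose own surprise bound is at most $\theta$. Here $H$ is the horizon, $A$ the number of actions, $T$ the number of steps and $\iota$ the log-covering number. The algorithm does not know this policy and is given no data from it. The guarantee also holds when the eluder dimension is bounded only on the state-action pairs that the policy visits. In contrast, the disagreement coefficient cannot be localized in this way. Even when it is $O(\sqrt H)$ under the optimal policy, a black-box algorithm needs $2^{\Omega(\sqrt H)}$ episodes or oracle calls.

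## 1 Introduction

A central goal of RL theory is to find conditions under which exploration reduces to regression over a general function class. The standard reduction is optimistic Least Squares Value Iteration (LSVI), which adds the width of a confidence region to each regression estimate. Wang et al. (2020) proved $\sqrt T$ regret for this method when the class has bounded eluder dimension.

The eluder dimension is a worst case over all sequences of state-action pairs. Zhu, Wang and Lee (2023) therefore replaced it with a distributional quantity, the surprise bound of Foster et al. (2018), and asked which other distributional conditions suffice. Their condition is still a worst case over *policies*. As Golowich et al. (2024a) point out, it makes every policy exploratory, so no exploration problem remains.

In offline RL, the corresponding weakness was removed by passing from all-policy to single-policy coverage. We ask whether the same is possible online. Can an oracle-efficient agent compete with a policy along which the class is simple, when it does not know that policy and the class is complicated elsewhere? The usual width bonus fails here, because it draws the agent to regions where the width stays large for exponentially long.

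We answer this question positively.

- **One policy suffices.** We obtain $\widetilde O(\sqrt T)$ regret against any fixed policy with a bounded *trimmed* surprise bound (Theorem 1). The condition follows from a surprise bound for that policy alone. It also follows from a bounded eluder dimension on its support. So, for finitely many actions, one theorem covers the settings of both Wang et al. and Zhu et al. It uses the same oracles and needs no covering number for the state-action space.
- **A new bonus.** The algorithm uses a single function attaining the width as its bonus. It tries one such function for each observed state and each action, and follows the most optimistic plan.
- **The disagreement coefficient behaves differently.** Zhu et al. propose the disagreement coefficient as the next condition to study. We prove an exponential lower bound for its single-policy version (Theorem 2).

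The weaker assumption has a cost. Our polynomial factors are larger than those of Zhu et al., and we solve $O(AT^2)$ regression problems where they solve $O(H\log K)$. Our regret also has a factor $\sqrt A$, which is unavoidable in this setting.

### 1.1 Related work

**General function approximation.** Oracle-efficient $\sqrt T$ regret is known under a bounded eluder dimension of the whole class (Wang et al., 2020; Kong et al., 2021; Agarwal et al., 2023) and under the all-policy surprise bound (Zhu et al., 2023). Foster et al. (2020) treat block MDPs using the disagreement coefficients of the latent states. Globally optimistic algorithms need only coverability (Jin et al., 2021; Xie et al., 2023), but they optimize jointly over all $H$ steps. We use the potential argument of Xie et al. Model-free algorithms for low-rank MDPs avoid conditions on the class by using min-max oracles (Mhammedi et al., 2023). Regression alone does not suffice in general (Golowich et al., 2024b; Rohatgi and Foster, 2025). Our lower bound builds on the open-loop indistinguishability of Golowich et al. (2024b).

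**Single-policy conditions.** Single-policy coverage suffices when a covering distribution is supplied, either as a dataset (Rashidinejad et al., 2021) or as a restart distribution (Kakade and Langford, 2002). Feature diversity under the optimal policy improves regret in linear MDPs (Papini et al., 2021) and in sparse bandits (Lee et al., 2025). We know of no earlier oracle-efficient online guarantee for general classes in which the surprise bound or eluder dimension is controlled along only one unknown policy.

**Sparse linear MDPs.** Hao et al. (2021) obtain $T^{2/3}$ regret when an exploratory policy is given. Golowich et al. (2024a) give a polynomial-time PAC algorithm with no conditioning assumption, using the linear structure. Our trimming is related to their truncated MDPs and to outlier removal (Dunagan and Vempala, 2004).

## 2 Preliminaries

We consider an episodic MDP with a countable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, horizon $H$ and initial distribution $\mu$. The transitions $P_h$ and rewards $r_h:\mathcal Z\to[0,1]$ are unknown, where $\mathcal Z=\mathcal S\times\mathcal A$. Policies are Markov and may be randomized. We write $Q_h^\pi$ and $V_h^\pi$ for the value functions of $\pi$, and $d_h^\pi$ for the law of $z_h=(s_h,a_h)$ under $\pi$.

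For a measure $\nu$, let $\nu[g]=\sum_z\nu(z)g(z)$. Put $J(\pi)=\mu[V_1^\pi]$ and $\mathcal T_hV=r_h+P_hV$. The agent plays policies $\pi^1,\dots,\pi^K$, where $K\ge2$ and $T=KH$. In episode $k$ it observes the pairs $z_h^k=(s_h^k,a_h^k)$ and their rewards. Its regret against $\pi$ is
$$\mathrm{Reg}^\pi(K)=\sum_{k=1}^K\big(V_1^\pi(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
For an optimal policy $\pi^*$ this is the usual regret.

**Norms and oracles.** The agent is given classes $\mathcal F_h$ of functions $\mathcal Z\to[0,H+1]$. Let $\mathcal G_h=\mathcal F_h-\mathcal F_h$. For a radius $\beta$, define
$$\|g\|_{h,k}^2=\sum_{i<k}g(z_h^i)^2,\qquad \mathcal G_h^k=\{g\in\mathcal G_h:\|g\|_{h,k}^2\le\beta\}.$$
We use the two optimization problems of Zhu et al. (2023), and assume that their optima are attained.

- The *empirical risk minimization (ERM) oracle* solves least squares over $\mathcal F_h$. In episode $k$ we write
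$$\widehat{\mathcal T}_hV\in\arg\min_{f\in\mathcal F_h}\sum_{i<k}\big(f(z_h^i)-r_h(z_h^i)-V(s_{h+1}^i)\big)^2.$$
- The *width oracle*, given $z$, returns a maximizer of $g(z)$ over $g\in\mathcal G_h^k$. We call this function the *witness* at $z$.

## 3 Algorithm

### 3.1 Assumptions

The first two assumptions come from Wang et al. (2020) and Zhu et al. (2023).

**Assumption 1 (Bellman-completeness).** $\mathcal T_hV\in\mathcal F_h$ for every $h$ and every $V:\mathcal S\to[0,H]$.

**Assumption 2 (Covering number).** Each $\mathcal F_h$ has a sup-norm $(1/T)$-cover $\mathcal C_h\subseteq\mathcal F_h$ of size at most $N$.

**Surprise bound.** Zhu et al. require $g(z)^2\le L_1\,d_h^\pi[g^2]$ for all $h$, all $g\in\mathcal G_h$, all $z$ and all $\pi$. We require this for one $\pi$, only where it goes, and only after discarding a small fraction of its trajectories.

**Definition 1 (Trimmed surprise bound).** A tuple $E=(E_1,\dots,E_H)$ of subsets of $\mathcal Z$ is an *$\alpha$-trimming* of $\pi$ if $\Pr_\pi(z_h\in E_h\text{ for all }h)\ge1-\alpha$. Let
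$$d_h^{\pi,E}(z)=\Pr_\pi(z_h=z\text{ and }z_j\in E_j\text{ for all }j\le h).$$
We write $L(\pi,\alpha)\le L$ if some $\alpha$-trimming satisfies
$$g(z)^2\le\max\{L\,d_h^{\pi,E}[g^2],\,T^{-2}\}\qquad\text{for all }h,\ z\in E_h,\ g\in\mathcal G_h.\tag{1}$$

**Proposition 1.** Fix a policy $\pi$ and let $\mathcal Z_h^\pi$ be the support of $d_h^\pi$. Then $L(\pi,\alpha)\le\theta/\alpha$ for all $\alpha\in(0,1/2]$ in each of the following cases.

1. $g(z)^2\le L\,d_h^\pi[g^2]$ for all $h$, $g\in\mathcal G_h$ and $z\in\mathcal Z_h^\pi$. Here $\theta=L$.
2. For each $h$, the restriction of $\mathcal F_h$ to $\mathcal Z_h^\pi$ has $(1/T)$-eluder dimension at most $d_E$, where $d_E\ge1$. Here $\theta=O(Hd_E\ln T)$.

The proof is in Appendix C.

### 3.2 Algorithm

Given $\theta\ge1$ and $\delta\in(0,1)$, set
$$\iota=10\ln\frac{2NT}{\delta},\quad \beta=20H^2\iota,\quad \ell=2\lceil\log_2T\rceil,\quad M=31\theta,\quad t=\frac1{MH\ell},\quad \kappa=\frac{(M-1)H}{t}.$$
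Below, $V_j^c(s)=\max_aQ_j^c(s,a)$ and $V_{H+1}^c=0$. The map $\mathrm{clip}$ is the projection onto $[0,MH]$.

**Algorithm 1 (LSVI with witness bonuses).** Play any policy in episode 1. In each episode $k=2,\dots,K$:

1. Compute the base candidate $c=0$ by $Q_h^0=\min\{\widehat{\mathcal T}_hV_{h+1}^0,H\}$ for $h=H,\dots,1$.
2. For each $c=(h,s,a)$ with $s\in\{s_h^1,\dots,s_h^{k-1}\}$ and $a\in\mathcal A$, let $g_c\in\mathcal G_h^k$ be the witness at $(s,a)$. Put $b_c=\kappa\min\{|g_c|,t\}$, and for $j=H,\dots,1$ compute
$$Q_j^c=\begin{cases}Q_j^0,&j>h,\\ Q_h^0+b_c,&j=h,\\ \mathrm{clip}\big(M\,\widehat{\mathcal T}_j(V_{j+1}^c/M)-(M-1)\,\widehat{\mathcal T}_j0\big),&j<h.\end{cases}$$
3. Choose a candidate $c$, possibly $0$, that maximizes $\sum_{i<k}V_1^c(s_1^i)$. Play the policy $\pi^k$ that is greedy for $Q^c$.

The algorithm makes $O(AT^2)$ oracle calls. Its remaining work consists of $\mathrm{poly}(A,T)$ arithmetic operations and function evaluations.

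#### 3.2.1 Witness bonuses

The width is the pointwise maximum of all witnesses, and it can stay large in a region however often that region is visited. For example, let $H=1$ with $n$ equally likely states, $r(s,1)=1/2$ and $r(s,2)=0$. Let $\mathcal F_1$ consist of the functions $r+v$ and $r+v+\mathbf 1_{\{(s,2)\}}$, over all $v\in[0,1]$ and all $s$. The optimal policy has surprise bound $1$ on its support. Yet the width bonus gives action 2 the maximal value at every unvisited state, which causes linear regret for $\beta\ll K\ll n$.

A single witness lies in $\mathcal G_h$, so its small empirical norm generalizes. The agent can therefore afford any sequence of witness bonuses. The difficulty is to show that some witness provides enough optimism.

#### 3.2.2 Rescaled backups

One witness may detect only a $1/\theta$ fraction of the uncertainty along the comparator. We therefore let the bonus be as large as $(M-1)H$. The identity
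$$M\,\mathcal T_j(V/M)-(M-1)\,\mathcal T_j0=\mathcal T_jV\tag{2}$$
lets us back up these larger values under Assumption 1.

## 4 Theoretical results

**Theorem 1 (Main theorem).** Suppose that Assumptions 1 and 2 hold, and let $\varepsilon\in[1/T,1/2]$. Let $\pi$ be any policy with $L(\pi,\alpha)\le\theta/\alpha$ for all $\alpha\in[\varepsilon,1/2]$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}^\pi(K)=O\big(\theta^2H^3\iota\sqrt{AT}\,\ln^{3/2}T+\varepsilon T\big).$$

Neither $\pi$ nor $\varepsilon$ is an input. In both cases of Proposition 1 we can take $\varepsilon=1/T$.

*Proof sketch.* The full proof is in Appendices A and B.

- **Step 1: Small witnesses control all regression errors.** Suppose that every witness at step $h$ is small on average along $\pi$. The surprise bound then puts them all below an envelope that does not depend on the data. Hence every $g\in\mathcal G_h^k$ lies below the envelope at the observed states, so the states where $g$ exceeds it form an unvisited set. By Assumption 1, $H$ times the probability of entering that set is a member of $\mathcal G_{h-1}^k$. This bounds the error at step $h$ by $(1+1/H)$ times the error at step $h-1$, plus a small term.
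- **Step 2: Some candidate is optimistic.** If no candidate has value at least $J(\pi)$, a forward induction shows that all witnesses are small along $\pi$. Step 1 then shows that the base candidate is nearly optimistic.
- **Step 3: Every candidate is affordable.** Assumptions 1 and 2 force the transitions to have approximate rank $O(\ln N)$. A coverability potential then bounds the total overestimation of the chosen candidates. ∎

**Remark.** The factor $\sqrt{AT}$ is necessary. Encode an $A$-armed Bernoulli bandit as an MDP with $H=2$, in which one arm reaches a rewarding state with probability $1/2+\eta\le3/4$ and the other arms do so with probability $1/2$. The assumptions hold with $\ln N=O(\ln(AT))$ and $\theta=4$ for $\pi^*$, and the lower bound of Auer et al. (2002) applies.

**Locally simple classes.** Suppose that the eluder dimension is at most $d_E$ on the pairs visited by one optimal policy. Then the regret is $\widetilde O(d_E^2H^5\iota\sqrt{AT})$. On all other pairs, the class is constrained only by Assumptions 1 and 2.

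**Sparse linear settings.** Let $\mathcal F_h$ consist of functions $w^\top\phi$, where $\|\phi\|_\infty\le1$ and $w$ is $2s_0$-sparse with polynomially bounded entries. Suppose that $d_h^{\pi^*}[(w^\top\phi)^2]\ge\psi\|w\|_2^2$ for all $4s_0$-sparse $w$. Since $(w^\top\phi)^2\le4s_0\|w\|_2^2$ for such $w$, we can take $\theta=4s_0/\psi$. The regret is $\widetilde O(s_0^3\psi^{-2}H^3\sqrt{AT})$, which is logarithmic in the ambient dimension. Zhu et al. need the eigenvalue condition for every policy.

**An unknown exploratory policy.** Suppose only that *some* policy $\pi^{e}$, possibly of low value, satisfies $g(z)^2\le L\,d_h^{\pi^e}[g^2]$ for all $h$, $g$ and $z\in\mathcal Z$. For $q\in(0,1]$, there is a Markov policy with occupancies $(1-q)d_h^{\pi^*}+q\,d_h^{\pi^e}$. It is $qH$-optimal and has surprise bound $L/q$. Taking $\theta=L/q$ and optimizing over $q$ gives regret $\widetilde O\big(H(L^2\iota)^{1/3}A^{1/6}T^{5/6}\big)$ against $\pi^*$. So, for polynomial sample complexity, "every policy" in the condition of Zhu et al. can be replaced by "some policy".

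## 5 A lower bound for the disagreement coefficient

The disagreement coefficient of $\mathcal F_h$ under a distribution $\nu$ (Foster et al., 2020) is
$$\sup_{f^*\in\mathcal F_h}\ \sup_{\Delta,\eta>0}\ \frac{\Delta^2}{\eta^2}\,\nu\big\{z:\exists f\in\mathcal F_h,\ |f(z)-f^*(z)|>\Delta,\ \nu[(f-f^*)^2]\le\eta^2\big\}.$$
By Markov's inequality, it is at most the *average surprise* $\nu[\sigma_\nu]$, where $\sigma_\nu(z)=\sup_{g\in\mathcal G_h}g(z)^2/\nu[g^2]$ and $0/0=0$. We show that bounding either quantity under $\pi^*$ is not enough.

A learner is *black-box* if it sees rewards but receives each state only as a fresh token. It can make three kinds of calls on the tokens of any step $h$:

- evaluate a chosen member of $\mathcal F_h$;
- solve ERM over $\mathcal F_h$, with any weights and labels;
- solve the width problem, with any dataset and radius.

Functions are exchanged through their parameters, and all other computation is free. Algorithm 1 is black-box.

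**Theorem 2.** For every $m\ge6$ there are classes $\mathcal F_h$, exact oracles for them, and a family of MDPs with $A=2$ and $H=m^2+1$, such that the following hold.

1. Assumptions 1 and 2 hold with $\ln N=O(H+\ln T)$.
2. Each MDP has an optimal policy whose occupancy at every step $h$ has average surprise at most $16m+4$. This remains true if the action distribution at step $h$ is changed arbitrarily. On its support, the policy has surprise bound at most $4m2^m$.
3. For $K\le2^m/20$, every black-box learner that makes at most $2^H$ calls has expected regret at least $0.3K$ on some MDP in the family.

The proof is in Appendix D. It uses a chain of $m$ locks. The states that make the class simple at one lock can be reached only by opening the previous lock, and the start of the chain has probability $2^{-m}$.

The theorem has two consequences for our main result. First, (1) must use the trimmed occupancy. With $d_h^\pi$ in its place, Markov's inequality would give $\theta=O(Hm)$ on this family. Second, a black-box algorithm with $\mathrm{poly}(T)$ calls and regret $\theta^p\,\mathrm{poly}(H,\iota,A)\sqrt T$ must have $p\ge1/2$. This follows by taking $K=\lfloor 2^m/20\rfloor$.

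## 6 Conclusion

For classes closed under Bellman backups, oracle-efficient $\sqrt T$ regret requires a surprise bound or an eluder bound only along the policy with which one competes. The corresponding statement for the disagreement coefficient is false for black-box algorithms.

We leave open the optimal exponent of $\theta$, which lies between $1/2$ and $2$. We also leave open whether an unknown exploratory policy of low value is enough for $\sqrt T$ regret.

## A Analysis of the bonus function

In Appendices A and B, $\pi$ is the policy in Theorem 1. We assume $\kappa\le\sqrt T$ and $A\le T$, since otherwise the claimed bound is $\Omega(T)$ and holds trivially. In particular, $t>2/T$. Note that $\mathcal C_h-\mathcal C_h$ is a $(2/T)$-cover of $\mathcal G_h$.

For $W:\mathcal Z\to\mathbb R$, let $P_h^\pi W(z)=\mathbb E[W(s',a')]$, where $s'\sim P_h(\cdot|z)$ and $a'\sim\pi_{h+1}(s')$.

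### A.1 The envelope

**Lemma 1.** For each $\alpha=2^{-i}\in[\varepsilon,1/2]$ there are an $\alpha$-trimming $E$ of $\pi$ and functions $u_h:E_h\to[0,t)$, none of which depend on the data, such that $\nu_h=d_h^{\pi,E}$ satisfies the following.

(a) $\nu_h[u_h]\le\alpha/(2MH)+1/T$.

(b) If $g\in\mathcal G_h$ and $\nu_h[\min\{|g|,t\}]\le t\alpha/(2\theta)$, then $|g|\le u_h$ on $E_h$.

*Proof.* For $1\le j\le i$, let $E^j$ be a $2^{-j}$-trimming that satisfies (1) with $L_j=\theta2^j$. Let $\nu_h^j=d_h^{\pi,E^j}$ and $E_h=\bigcup_{j\le i}E_h^j$. Then $E$ is an $\alpha$-trimming, and $\nu_h\ge\nu_h^j$ for every $j$.

For $z\in E_h$, let $j(z)$ be the least $j$ with $z\in E_h^j$, and put $\sigma_h(z)=L_{j(z)}\le\theta/\alpha$. The set $\{j(z)=j\}$ has $d_h^\pi$-mass at most $2^{1-j}$, because for $j>1$ it is disjoint from $E_h^{j-1}$. Hence $\nu_h[\sigma_h]\le2\theta i\le\theta\ell$.

Fix $g$ and $j$, and let $R=\sup_{E_h^j}|g|$. Suppose that $R>1/T$. Then (1) gives $R^2\le L_j\nu_h^j[g^2]\le L_jR\,\nu_h^j[|g|]$. On $E_h^j$ we have $\min\{|g|,t\}\ge|g|\min\{R,t\}/R$. Therefore $\min\{R,t\}\le L_j\nu_h^j[\min\{|g|,t\}]$. Including the case $R\le1/T$, we obtain
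$$\min\{|g(z)|,t\}\le\sigma_h(z)\,\nu_h[\min\{|g|,t\}]+1/T\qquad(z\in E_h).$$

Define $u_h=\sigma_h\,t\alpha/(2\theta)+1/T$. Then $u_h\le t/2+1/T<t$, so the display implies (b). Part (a) follows from $\ell t=1/(MH)$. ∎

For each such $\alpha$, each $h$ and each $g'\in\mathcal C_h-\mathcal C_h$, define the deterministic set
$$B(h,\alpha,g')=\{s:\ \exists a\text{ with }(s,a)\in E_h\text{ and }|g'(s,a)|>u_h(s,a)+2/T\}.$$

### A.2 Concentration

**Lemma 2.** With probability at least $1-\delta$, the following hold for all $h$ and all $2\le k\le K$.

(a) Every regression in episode $k$ satisfies $\widehat{\mathcal T}_hV-\mathcal T_hV\in\mathcal G_h^k$.

(b) $\sum_{i<k}d_h^{\pi^i}[g^2]\le9\beta$ for all $g\in\mathcal G_h^k$.

(c) If $B=B(h,\alpha,g')$ contains none of $s_h^1,\dots,s_h^{k-1}$, then $\sum_{i<k}P_{h-1}(B|z_{h-1}^i)\le\iota$. For $h=1$, each summand means $\mu(B)$.

(d) Every candidate satisfies $\big|\frac1{k-1}\sum_{i<k}V_1^c(s_1^i)-\mu[V_1^c]\big|\le2MH\sqrt{\iota/(k-1)}$.

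(e) $\mathrm{Reg}^\pi(K)\le\sum_{i=1}^K(J(\pi)-J(\pi^i))+H\sqrt{2K\iota}$.

*Proof.* We use at most $15T^2N^5$ events, each of which fails with probability at most $e^{-\iota}$. The total failure probability is below $\delta$. In (a)–(c), uniformity in $k$ comes from Ville's inequality for nonnegative supermartingales.

Let $\mathcal U_h$ consist of $0$ and the following functions, for $f_1,f_2,f_3\in\mathcal F_h$:
$$\max_a\min\{f_1,H\},\qquad \tfrac1M\max_a\big(\min\{f_1,H\}+\kappa\min\{|f_2-f_3|,t\}\big),\qquad \tfrac1M\max_a\mathrm{clip}\big(Mf_1-(M-1)f_2\big).$$
Put $\mathcal U_{H+1}=\{0\}$. These functions take values in $[0,H]$, and every argument of $\widehat{\mathcal T}_h$ lies in $\mathcal U_{h+1}$. Rounding each $f_i$ to $\mathcal C_h$ gives a net of $\mathcal U_h$ with at most $4N^3$ elements and radius $\kappa/T\le T^{-1/2}$.

(a) Write $\|\cdot\|=\|\cdot\|_{h,k}$. Fix $g'\in\mathcal C_h-\mathcal C_h$ and $V'$ in the net of $\mathcal U_{h+1}$. Let $\eta_i'=V'(s_{h+1}^i)-P_hV'(z_h^i)$. Hoeffding's lemma with parameter $2/H^2$ gives
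$$\sum_{i<k}g'(z_h^i)\eta_i'\le\tfrac14\|g'\|^2+\tfrac12H^2\iota.$$
Now let $V\in\mathcal U_{h+1}$, define $\eta_i$ from $V$ in the same way, and put $g=\widehat{\mathcal T}_hV-\mathcal T_hV\in\mathcal G_h$. Optimality of the least-squares solution gives $\|g\|^2\le2\sum_{i<k}g(z_h^i)\eta_i$.

Take the net points $g'$ and $V'$ nearest to $g$ and $V$, and write $g\eta=g'\eta'+(g-g')\eta'+g(\eta-\eta')$. This yields
$$\|g\|^2\le2\Big(\tfrac14(\|g\|+2)^2+\tfrac12H^2\iota+2+2\|g\|\Big).$$
Hence $\|g\|^2\le168+4H^2\iota\le\beta$, because $\iota\ge13$.

(b) A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Applying this to $g'(z_h^i)^2/(H+1)^2$ gives
$$\sum_{i<k}d_h^{\pi^i}[g'^2]\le2\|g'\|^2+8H^2\iota\qquad(g'\in\mathcal C_h-\mathcal C_h).$$
For $g\in\mathcal G_h^k$ and its net point $g'$, we have $\|g'\|^2\le2\beta+8$ and $g^2\le2g'^2+8/T^2$. So the sum for $g$ is at most $8\beta+40+16H^2\iota\le9\beta$.

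(c) Let $p_i=P_{h-1}(B|z_{h-1}^i)$. Since $(1-p)e^p\le1$, the product $\prod_{i<k}\mathbf 1\{s_h^i\notin B\}e^{p_i}$ is a supermartingale.

(d) Each $V_1^c$ lies in $\mathcal U_1$ or in $M\mathcal U_1$. Apply Hoeffding's inequality on the net of $\mathcal U_1$, for each $k$.

(e) This is the Azuma–Hoeffding inequality, since $\pi^k$ is chosen before $s_1^k$ is drawn. ∎

### A.3 Optimism

From now on we assume the event of Lemma 2. Fix $k\ge2$, and define the deficit of the base candidate by
$$\gamma=\max_h d_h^\pi\big[(Q_h^\pi-Q_h^0)_+\big]\le H.$$
Given $\alpha$, take $E$, $\nu_h$ and $u_h$ from Lemma 1, and put
$$e_h=\sup_{g\in\mathcal G_h^k}\nu_h[|g|]\quad(h\ge1),\qquad e_0=\frac{H\iota}{k-1}.$$

**Lemma 3.** We have $\gamma\le H\alpha+\sum_{h=1}^He_h$. Moreover, every candidate $c=(h,s,a)$ satisfies
$$\mu[V_1^c]\ge J(\pi)-H\alpha-\gamma-2M\sum_{j=1}^{h-1}e_j+\nu_h[b_c].\tag{3}$$

*Proof.* Let $\Delta_h=(Q_h^\pi-Q_h^0)_+\le H$, and let $m_h$ be the total mass of $\nu_h$. By Lemma 2(a), $\Delta_h\le|g|+P_h^\pi\Delta_{h+1}$ for some $g\in\mathcal G_h^k$, where the last term is absent for $h=H$. Hence $\nu_H[\Delta_H]\le e_H$, and for $h<H$,
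$$\nu_h[\Delta_h]\le e_h+\nu_{h+1}[\Delta_{h+1}]+H(m_h-m_{h+1}).$$
Also $d_h^\pi[\Delta_h]\le\nu_h[\Delta_h]+H(1-m_h)$. Summing and using $m_H\ge1-\alpha$ proves the first claim.

For (3), define
$$W_h=\min\{Q_h^0,Q_h^\pi\}+b_c,\qquad W_j=\mathbf 1_{E_j}\cdot(r_j+P_j^\pi W_{j+1})\quad(j<h).$$
Then $W_h\le Q_h^c$ and $0\le W_j\le(H-j+1)+(M-1)H\le MH$.

For $j<h$, identity (2) and Lemma 2(a) give
$$Q_j^c=\mathrm{clip}\big(\mathcal T_jV_{j+1}^c+Mg_1-(M-1)g_2\big)\qquad\text{for some }g_1,g_2\in\mathcal G_j^k.\tag{4}$$
Since $W_j\le MH$, $Q_j^c\ge0$ and $V_{j+1}^c(s')\ge Q_{j+1}^c(s',a')$ for every $a'$, it follows that
$$(W_j-Q_j^c)_+\le\mathbf 1_{E_j}\cdot\big(M|g_1|+M|g_2|+P_j^\pi(W_{j+1}-Q_{j+1}^c)_+\big).$$
Unrolling this recursion gives $\mu[V_1^c]\ge d_1^\pi[Q_1^c]\ge d_1^\pi[W_1]-2M\sum_{j=1}^{h-1}e_j$. Finally,
$$d_1^\pi[W_1]=\mathbb E_\pi\Big[\mathbf 1\{z_j\in E_j\ \forall j<h\}\Big(\sum_{j<h}r_j(z_j)+Q_h^\pi(z_h)-\Delta_h(z_h)+b_c(z_h)\Big)\Big].$$
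The quantity $\sum_{j<h}r_j(z_j)+Q_h^\pi(z_h)$ lies in $[0,H]$ and has mean $J(\pi)$. The indicator vanishes with probability at most $\alpha$. So the expectation is at least $J(\pi)-H\alpha-\gamma+\nu_h[b_c]$. ∎

**Lemma 4.** Suppose that $\nu_h[b_c]\le15H\alpha$ for every candidate $c=(h,s,a)$ at step $h$. Then
$$e_h\le\Big(1+\frac1H\Big)e_{h-1}+\frac{\alpha}{2MH}+\frac5T.$$

*Proof.* We have $\kappa t\alpha/(2\theta)=(M-1)H\alpha/(2\theta)\ge15H\alpha$. So Lemma 1(b) gives $|g_c|\le u_h$ on $E_h$ for each of these candidates. The set $\mathcal G_h^k$ is symmetric, and $g_c$ maximizes the value at $(s,a)$ over it. Therefore
$$|g(s,a)|\le u_h(s,a)\quad\text{for all }g\in\mathcal G_h^k\text{ and all }(s,a)\in E_h\text{ with }s\in\{s_h^1,\dots,s_h^{k-1}\}.$$

Fix $g\in\mathcal G_h^k$ with net point $g'$, and let $B=B(h,\alpha,g')$. By the display, $B$ contains no state observed at step $h$, so Lemma 2(c) applies. We claim that $\nu_h(B\times\mathcal A)\le e_{h-1}/H$.

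For $h=1$, this follows from $\mu(B)\le\iota/(k-1)$. For $h>1$, consider the function
$$H\,P_{h-1}(B|\cdot)=\mathcal T_{h-1}(H\mathbf 1_B)-\mathcal T_{h-1}0.$$
It lies in $\mathcal G_{h-1}$ by Assumption 1, and its squared empirical norm is at most $H^2\iota\le\beta$. It therefore lies in $\mathcal G_{h-1}^k$, and
$$\nu_h(B\times\mathcal A)\le\nu_{h-1}[P_{h-1}(B|\cdot)]\le e_{h-1}/H.$$

On $B\times\mathcal A$ we have $|g|\le H+1$. On the rest of $E_h$ we have $|g|\le u_h+4/T$. Lemma 1(a) completes the proof. ∎

**Lemma 5 (Optimism).** $\displaystyle\max_c\mu[V_1^c]\ge J(\pi)-8H\varepsilon-\frac{32MH^2\iota}{k-1}$.

*Proof.* Suppose not. Then every candidate has $\mu[V_1^c]<J(\pi)$. Since $\mu[V_1^0]\ge J(\pi)-\gamma$, we also have $\gamma>8H\varepsilon+32MH^2\iota/(k-1)$.

Choose $\alpha=2^{-i}$ with $4H\alpha\le\gamma<8H\alpha$. Then $\varepsilon<\alpha\le1/4$ and $\alpha>4MH\iota/(k-1)$. In particular,
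$$e_0+\frac{5H}T\le\frac{2H\iota}{k-1}\le\frac\alpha{2M}.$$
We prove by induction on $h$ that
$$e_h\le\Big(1+\frac1H\Big)^h\Big(e_0+h\Big(\frac\alpha{2MH}+\frac5T\Big)\Big).$$
The right-hand side is at most $3\alpha/M$ for $h\le H$, and the case $h=0$ is trivial. Assume the bound at all steps before $h$. Then (3) shows that every candidate at step $h$ satisfies
$$\nu_h[b_c]\le H\alpha+8H\alpha+2MH\cdot\frac{3\alpha}M=15H\alpha.$$
Lemma 4 now gives the bound at step $h$.

The first claim of Lemma 3 then yields $\gamma\le H\alpha+3H\alpha/M<4H\alpha$. This contradicts the choice of $\alpha$. ∎

## B Analysis of the main algorithm

The next lemma uses the classical argument that bounds Kolmogorov widths by entropy numbers (see Pietsch, 1980).

**Lemma 6.** For any policies $\pi^1,\dots,\pi^K$ and any $h$,
$$\sum_z\max_kd_h^{\pi^k}(z)\le C:=A(4\log_2N+2).$$

*Proof.* Let $q^k$ be the law of $s_h$ under $\pi^k$, and let $n=\lfloor\log_2N\rfloor$. It suffices to prove $\sum_s\max_kq^k(s)\le4n+2$. This is clear for $h=1$, so let $h>1$ and $\rho=2(n+1)/T$.

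Suppose that there are $z_1,\dots,z_{n+1}$ such that each $p_i=P_{h-1}(\cdot|z_i)$ has $\ell_1$-distance greater than $\rho$ from the span of its predecessors. By the Hahn–Banach theorem, there are $U_i:\mathcal S\to[-1,1]$ with $p_i[U_i]>\rho$ and $p_j[U_i]=0$ for $j<i$. For $\omega\in\{\pm1\}^{n+1}$, let
$$V_\omega=\frac12+\frac1{2(n+1)}\sum_i\omega_iU_i,$$
which takes values in $[0,1]$. If $\omega$ and $\omega'$ first differ in coordinate $j$, then
$$|\mathcal T_{h-1}V_\omega-\mathcal T_{h-1}V_{\omega'}|(z_j)=\frac{p_j[U_j]}{n+1}>\frac2T.$$
So $\mathcal F_{h-1}$ contains $2^{n+1}>N$ functions at pairwise distance greater than $2/T$. This contradicts Assumption 2.

Greedy selection therefore yields a subspace $Y\subseteq\ell_1(\mathcal S)$ of dimension at most $n$ that is within distance $\rho$ of every $P_{h-1}(\cdot|z)$. By convexity, $Y$ is also within $\rho$ of every $q^k$. Let $y^k\in Y$ be a nearest point to $q^k$, so that $\|y^k\|_1\le2$.

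By Auerbach's lemma, $Y$ has a basis of unit vectors $v_i$ in which each coordinate of any $y\in Y$ has absolute value at most $\|y\|_1$. Hence, pointwise,
$$\max_kq^k\le2\sum_i|v_i|+\sum_k|q^k-y^k|.$$
The right-hand side has total mass at most $2n+K\rho\le4n+2$. ∎

**Lemma 7 (after Xie et al., 2023).** Let $d^1,\dots,d^K$ be distributions with $\sum_z\max_kd^k(z)\le C$, and let $\xi^k:\mathcal Z\to[0,R]$. Then
$$\sum_kd^k[\xi^k]\le2RC+\Big(2C\ln K\sum_k\sum_{i<k}d^i[(\xi^k)^2]\Big)^{1/2}.$$

*Proof.* Put $\bar d=\max_kd^k$ and $D_k=\sum_{i<k}d^i$. Fix $z$ with $\bar d(z)>0$. Over the indices $k$ with $D_k(z)<\bar d(z)$, the masses $d^k(z)$ sum to at most $2\bar d(z)$. All such pairs $(k,z)$ together contribute at most $2RC$.

Over the remaining indices, the inequality $x\le2\ln(1+x)$ on $[0,1]$ gives
$$\sum_k\frac{d^k(z)^2}{D_k(z)}\le2\bar d(z)\sum_k\ln\frac{D_{k+1}(z)}{D_k(z)}\le2\bar d(z)\ln K.$$
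Apply the Cauchy–Schwarz inequality over these pairs $(k,z)$. ∎

*Proof of Theorem 1.* For $k\ge2$, let $Q^k$ and $V^k$ belong to the candidate $c$ chosen in episode $k$. Put $\xi_h^k=(Q_h^k-\mathcal T_hV_{h+1}^k)_+\le MH$, and put $\xi_h^1=0$. Since $\pi^k$ is greedy for $Q^k$, telescoping gives
$$\mu[V_1^k]-J(\pi^k)\le\sum_hd_h^{\pi^k}[\xi_h^k].$$
Combining this with Lemma 5, Lemma 2(d) and the selection rule,
$$J(\pi)-J(\pi^k)\le8H\varepsilon+\frac{32MH^2\iota}{k-1}+4MH\sqrt{\frac\iota{k-1}}+\sum_hd_h^{\pi^k}[\xi_h^k].\tag{5}$$

By Lemma 2(a), equation (4) and $\mathcal T_hV_{h+1}^k\ge0$, there are $g_1,g_2\in\mathcal G_h^k$ with
$$\xi_h^k\le M|g_1|+M|g_2|+\kappa|g_c|.$$
The last term is present only at the step that carries the bonus. Lemma 2(b) therefore gives
$$\sum_h\sum_{i<k}d_h^{\pi^i}[(\xi_h^k)^2]\le27\beta(2HM^2+\kappa^2)\le54\beta\kappa^2.$$
Apply Lemmas 6 and 7 at each step, and then the Cauchy–Schwarz inequality over $h$:
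$$\sum_{k,h}d_h^{\pi^k}[\xi_h^k]\le2MH^2C+\kappa\sqrt{108\,C\beta T\ln K}.$$
Here $C=O(A\iota)$, $\beta=O(H^2\iota)$, $\kappa=O(\theta^2H^2\ln T)$ and $A\le\sqrt{AT}$. So the right-hand side is $O(\theta^2H^3\iota\sqrt{AT}\ln^{3/2}T)$.

The other terms of (5) sum to $O(\varepsilon T+\theta H^2\iota\ln T+\theta H\sqrt{\iota K})$. The first episode costs at most $H$. Lemma 2(e) completes the proof. ∎

## C Proof of Proposition 1

In case 1, take $E_h=\mathcal Z_h^\pi$.

For case 2, recall the definition of Russo and Van Roy (2013). A point $z$ is $\Delta$-independent of a sequence if some $g\in\mathcal G_h$ has $|g(z)|>\Delta$ and sum of squares at most $\Delta^2$ on the sequence. By hypothesis, for any $\Delta\ge1/T$, a sequence in $\mathcal Z_h^\pi$ whose points are each $\Delta$-independent of their predecessors has length at most $d_E$.

Let $L=64Hd_E\ell/\alpha$. We construct $E_1,\dots,E_H$ in order. Given the earlier sets, let
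$$\nu(z)=\Pr_\pi(z_h=z\text{ and }z_j\in E_j\text{ for all }j<h).$$
Start with a finite set $R\subseteq\mathcal Z_h^\pi$ whose complement has $\nu$-mass at most $\alpha/(2H)$. While some $z\in R$ and $g\in\mathcal G_h$ satisfy
$$g(z)^2>\max\{L\,\nu[g^2\mathbf 1_R],\,T^{-2}\},$$
delete $z$ from $R$. Let $E_h$ be the final set. It satisfies (1), so it remains to bound the deleted mass.

Let $(z_i,g_i)$ be the pairs used in successive deletions. Group the indices by the value $\Delta\in\{2^j/T:j\ge0\}$ for which $\Delta<|g_i(z_i)|\le2\Delta$. There are at most $2\ell$ groups. Within one group,
$$\nu(z_i)<1/L\qquad\text{and}\qquad\sum_{j>i}\nu(z_j)g_i(z_j)^2<4\Delta^2/L.$$

Sample each index $i$ of the group independently with probability $L\nu(z_i)/8$. Keep a sampled index $i$ if the sum of $g_i(z_j)^2$ over sampled $j>i$ is at most $\Delta^2$. That sum has mean less than $\Delta^2/2$, so a sampled index is kept with probability at least $1/2$.

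In reverse order, each kept point is $\Delta$-independent of its predecessors. So at most $d_E$ points are kept, and taking expectations shows that the group has mass at most $16d_E/L$.

The deleted mass is thus at most $32d_E\ell/L=\alpha/(2H)$. Each step loses at most $\alpha/H$ in total, so $E$ is an $\alpha$-trimming. ∎

## D Proof of Theorem 2

**The classes.** Let $n=20H2^H$ and $\mathcal A=\{0,1\}$. The state space is the disjoint union of $X=\{0,1,\bot\}^n$, $Y=\{0,1\}^n$ and four special states: *wait*, *key*, *sink* and *goal*. For an index $u\in[n]$, define
$$\phi_u(x,a)=\mathbf 1\{x_u=a\}\quad(x\in X),\qquad \phi_u(y,a)=y_u\quad(y\in Y).$$
A member of $\mathcal F_h$ is given by an index $u$ and six numbers in $[0,H+1]$. Two of them, $v_0$ and $v_1$, give its value $v_{\phi_u(s,a)}$ for $s\in X\cup Y$. The other four are its values at the special states, where it does not depend on the action. Thus $\ln N=O(H+\ln T)$.

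The oracles return the lexicographically first optimal index, or pair of indices. They choose the remaining parameters by a fixed rule that reads only those coordinates of the states.

**The MDPs.** An MDP is specified by hidden indices $u_1,\dots,u_H$. Split the first $m^2$ steps into $m$ stages of $m$ steps each. For $j\in[m]$, let $q_j$ give mass $2^{-j}$ to each of $0$ and $1$, and the remaining mass to $\bot$. For a step $h$ at position $j$ of its stage, define three distributions.

- $\mathrm{Live}_h$ draws $x\in X$ with $x_{u_h}$ a fair *secret bit*. The other coordinates are independent with law $q_j$.
- $\mathrm{Dead}_h$ is the same, except that $x_{u_h}=\bot$.
- $\mathrm{Key}_h$ draws a uniform element of $Y$ with probability $1/(m-j+1)$, and *key* otherwise.

An episode has *level* $0$ with probability $p_0=2^{-m}$, and level $i\in[m]$ with probability $p_i=2^{i-1-m}$. At level $0$, it starts from $\mathrm{Key}_1$. At level $i\ge1$, it stays in *wait* until the first step $h$ of stage $i$, where its state is drawn from $\mathrm{Live}_h$. This is Markov, with a step-dependent probability of leaving *wait*.

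The other transitions from a step $h$ at position $j$ are as follows.

- If $j<m$, then *key* moves to $\mathrm{Key}_{h+1}$.
- If $j<m$ and $s\in X\cup Y$, then $(s,a)$ moves to $\mathrm{Live}_{h+1}$ when $\phi_{u_h}(s,a)=1$, and to $\mathrm{Dead}_{h+1}$ otherwise.
- If $j=m$, $s\in X\cup Y$ and $\phi_{u_h}(s,a)=1$, the episode *opens the lock*. It moves to $\mathrm{Key}_{h+1}$, or to *goal* if $h=m^2$.

All remaining transitions lead to *sink*. The reward is $1$ at *goal* and $0$ elsewhere. On $X\cup Y$ the transitions depend only on $\phi_{u_h}$, and at special states they do not depend on the action. So Assumption 1 holds, which proves part 1.

**The optimal policy.** An action with $\phi_{u_h}=0$ leads to total reward zero. Hence the policy $\pi^*$ that plays $x_{u_h}$ at $x\in X$ when $x_{u_h}\ne\bot$, and plays $0$ otherwise, is optimal. Its value is at least $p_m=1/2$.

Fix a step $h$ in stage $i$, and let $\nu$ be the occupancy of $\pi^*$ at that step. Every episode of level $i-1$ starts stage $i$ from $\mathrm{Key}$, and so visits $Y$ at a uniformly random position. Episodes of level greater than $i$ are still waiting. Therefore
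$$\nu(Y\times\mathcal A)\ge\frac{p_{i-1}}m\ge\frac{2^{i-2-m}}m,\qquad \nu\big((X\cup Y)\times\mathcal A\big)\le\sum_{i'\le i}p_{i'}=2^{i-m}.$$
Conditional on lying in $Y$, the state is uniform.

Any value that a function $g\in\mathcal G_h$ takes on $(X\cup Y)\times\mathcal A$ is also taken on at least a quarter of $Y$, under both actions. Hence $\sigma_\nu\le4/\nu(Y\times\mathcal A)$ on $(X\cup Y)\times\mathcal A$, and this set contributes at most $16m$ to $\nu[\sigma_\nu]$. At a special state, $\sigma_\nu$ is at most the reciprocal of that state's mass, so each special state contributes at most $1$. Only special states occur at step $H$. None of these bounds depends on the action distribution at step $h$.

Finally, $Y$ at steps $h\le m^2$, and every visited special state, have mass at least $2^{-m}/m$. So $\sigma_\nu\le4m2^m$ on the support of $\nu$. This proves part 2.

**Hardness.** Draw the hidden indices independently and uniformly. A call *names* the indices of the functions that it evaluates or returns, so it names at most two indices. Call an episode *lucky* if it has level $0$ or opens a lock. An *incident* is a lucky episode, or a call at a step $h$ that names $u_h$. Without an incident, the learner earns no reward.

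For $I\subseteq[H]$, define a modified run $\mathcal R_I$ on the same randomness, with two changes.

1. An episode is sent to *sink* as soon as it becomes lucky.
2. At steps $h\notin I$, the oracles exclude the index $u_h$, and evaluations with that index return $0$.

By the tie-breaking rule, every $\mathcal R_I$ agrees with the real run until the first incident. If that incident is a lucky episode, it also occurs in $\mathcal R_\emptyset$. If it is a call that names $u_h$, it also occurs in $\mathcal R_{\{h\}}$.

In $\mathcal R_\emptyset$, nothing that the learner sees depends on the secret bits. Opening a lock requires guessing $m$ of them. Each episode is therefore lucky with probability at most $2\cdot2^{-m}$.

Now consider $\mathcal R_{\{h\}}$, where step $h$ has position $j$. An episode that is in $X$ at step $h$ is drawn from $\mathrm{Live}_h$ exactly when its previous $j-1$ actions matched their secret bits. Those bits have influenced nothing that the learner has seen so far. Condition on the hidden indices, the learner's view and all earlier step-$h$ states. The match then has probability $2^{1-j}$, so $x_{u_h}$ has law $q_j$.

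The whole state thus has conditional law $q_j^{\otimes n}$, whatever $u_h$ is. At the other steps, only the levels and the non-hidden coordinates affect the learner's view. It follows that the view in $\mathcal R_{\{h\}}$ is independent of $u_h$. The same is trivially true for $h=H$. So $u_h$ is named at step $h$ with probability at most $2\cdot2^H/n$.

An incident therefore has probability at most
$$2K\,2^{-m}+\frac{2H\,2^H}{n}\le0.1+0.1.$$
The learner's expected total reward is at most $0.2K$, while $\pi^*$ earns at least $K/2$. Averaging over the hidden indices proves part 3. ∎
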